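# The Transient Cost of Steady-State-Optimal Aggregation in Adaptive Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning with accurate likelihoods and independent signals, doubly-stochastic combination policies maximize the steady-state error exponent. Hu, Bordignon, Vlaski, and Sayed argued that, for weak signals, this choice costs almost nothing in adaptation time. We determine how much sooner another fixed policy can reach the same error exponent, as the step-size $\delta$ vanishes and for log-likelihood ratios with finite exponential moments. From uniform initial beliefs, the saving is at most $1/\delta$ iterations and at most a factor of two. Both constants are sharp. After a change of state in a two-hypothesis problem, the worst-case saving is exactly

$$\frac1\delta\log\frac{(\sigma-1)e^\sigma+1}{e^\sigma-1-\sigma},$$

where $\sigma$ bounds the ratio of the third to the second derivative of the logarithmic moment generating functions. With three hypotheses, the saving after a change is unbounded, even for arbitrarily weak Gaussian signals and for competing policies that are nearly optimal in steady state.

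## I. Introduction

In social learning, a network of agents identifies an unknown state by processing private signals and exchanging beliefs. The adaptive social learning (ASL) strategy [2] discounts old evidence through a step-size $\delta$, so that the network can follow a changing state. Its steady-state error probability decays exponentially in $1/\delta$, with an exponent that depends on the Perron eigenvector of the combination policy.

Hu, Bordignon, Vlaski, and Sayed [1] optimized this exponent. For accurate likelihoods, they proved that doubly-stochastic policies are optimal. They also estimated the adaptation time at low signal-to-noise ratio (SNR), and the estimate does not depend on the policy. This led to a simple design rule: choose the policy for its steady-state performance. We ask how much adaptation time this rule can lose.

*Related works:* The transient analysis in [2] bounds the instantaneous error probability from above. The estimate in [1, Thm. 4] approximates such a bound, assuming uniform initial beliefs and a parabolic logarithmic moment generating function (LMGF). Upper bounds of this kind cannot exclude a much faster competing policy. The steady-state large-deviation method goes back to [3], and the subject is surveyed in [4]. More recent works optimize the policy for non-adaptive learning [5] or quantify the loss due to decentralization [6], [7]. To our knowledge, no sharp comparison of the adaptation times of ASL policies is available.

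*Contributions:* We compute the exact transient error exponent and use it to bound the *delay* of a doubly-stochastic policy. This is the extra time that it needs, relative to the fastest fixed policy, to reach a common target exponent. Under Assumptions 1–3 below, and in units of $1/\delta$ iterations as $\delta\to0$, the results are as follows.

| Scenario | Worst-case delay |
|---|---|
| Uniform initial beliefs, any number of hypotheses | exactly $1$ |
| Change of state, two hypotheses | exactly $\log R(\sigma)$, with $R$ given in (9) |
| Change of state, Gaussian shifts, three or more hypotheses | $\log\kappa+O(1)$ |

Here $\sigma$ measures the departure from a parabolic LMGF, and $\kappa$ is the size of the change relative to the distance to the nearest wrong hypothesis. In the last row, the target is a fixed fraction of the optimal exponent. The first row supports the design rule of [1] at every SNR. The other two show how the rule fails after a change.

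Two tools come from other areas. Lemma 1 uses a sign-change comparison in the style of Karlin and Novikoff [9]. Condition (8) is the generalized self-concordance condition of Bach [10].

## II. Problem Setting

### A. Background

**Network model:** There are $N$ agents, and agent $k$ assigns weight $a_{\ell k}$ to agent $\ell$.

**Assumption 1 (Fixed primitive policy).** The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. It depends neither on time nor on $\delta$.

It follows that $[A^m]_{\ell k}\to\pi_\ell>0$, where $\pi$ is the Perron eigenvector, normalized to sum to one. Doubly-stochastic policies have $\pi=\pi^\star\triangleq\mathbb 1/N$. We compare them with all positive probability vectors $\pi$. Each of these is realizable on any connected undirected graph with self-loops [1].

**Observation model:** Agent $k$ observes $\boldsymbol\xi_{k,i}$ at time $i$ and has likelihoods $L_k(\cdot|\theta)$ for $\theta\in\{\theta_1,\dots,\theta_H\}$. The true state for $i\ge1$ is $\theta_1$. Let

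$$\boldsymbol x_{k,i}(\theta)=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_1)}{L_k(\boldsymbol\xi_{k,i}|\theta)}.$$

**Assumption 2 (Accurate and regular signals).** The signals are independent over time and across agents, and each follows the likelihood of the current state. The likelihoods of each agent share a common support. Under every hypothesis, the log-likelihood ratios have finite moment generating functions on $\mathbb R$.

**Assumption 3 (Identifiability).** For each $\theta\ne\theta_1$, the distributions $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta_1)$ differ for some agent $k$.

### B. Adaptive social learning strategy

Let $\boldsymbol\lambda_{k,i}(\theta)$ be the log-ratio of agent $k$'s beliefs in $\theta_1$ and $\theta$. The ASL recursion is

$$\boldsymbol\lambda_{k,i}(\theta)=\sum_\ell a_{\ell k}\big[(1-\delta)\boldsymbol\lambda_{\ell,i-1}(\theta)+\delta\boldsymbol x_{\ell,i}(\theta)\big].\tag{1}$$

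The error probability is $p_{k,i}=\mathbb P[\exists\,\theta\ne\theta_1:\boldsymbol\lambda_{k,i}(\theta)\le0]$. We consider two scenarios.

- **Uniform start:** $\boldsymbol\lambda_{k,0}(\theta)=0$ for all $k$ and $\theta$.
- **Change of state:** the recursion has run since time $-\infty$, and the state for $i\le0$ was some $\theta_{\rm o}\ne\theta_1$.

### C. Transient learning performance

For a fixed $\theta\ne\theta_1$, define

$$g_k(u)=-\log\mathbb E_{\theta_1}e^{-u\boldsymbol x_{k,i}(\theta)},\qquad h_k(u)=-\log\mathbb E_{\theta_{\rm o}}e^{-u\boldsymbol x_{k,i}(\theta)}.$$

For a uniform start, set $h_k=0$. These functions are smooth and concave, and $g_k(0)=g_k(1)=0$. Moreover, either $g_k\equiv0$ or $g_k''<0$ everywhere. For $s\in(0,\infty]$, let

$$J_k(s,t)=\int_0^s g_k(te^{-r})\,dr+\int_s^\infty h_k(te^{-r})\,dr,\tag{2}$$

$$\Phi_s(\pi,\theta)=\sup_{t\ge0}\sum_kJ_k(s,\pi_kt),\qquad \Phi_s(\pi)=\min_{\theta\ne\theta_1}\Phi_s(\pi,\theta).\tag{3}$$

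The following theorem is a direct extension of the steady-state argument in [2], [3]. Assumptions 1–3 are in force from now on.

**Theorem 1 (Transient error exponent).** *If $\delta\to0$ and $\delta i\to s\in(0,\infty]$, then $-\delta\log p_{k,i}\to\Phi_s(\pi)$ for every agent $k$. If $\sum_\ell\pi_\ell\,\partial_tJ_\ell(s,0)<0$ for some $\theta$, then $p_{k,i}\to1$.*

*Proof:* See Appendix B. ∎

By [1, Cor. 2], the optimal steady-state exponent is

$$\Phi^\star=\Phi_\infty(\pi^\star)=\min_{\theta\ne\theta_1}\sum_k\int_0^1\frac{g_k(u)}u\,du.$$

For a target exponent $0<E<\Phi^\star$, define the adaptation time and the delay by

$$\begin{aligned}\mathsf T(\pi,E)&=\inf\{s>0:\Phi_{s'}(\pi)>E\text{ for all }s'\in[s,\infty]\},\\ \mathsf D(E)&=\mathsf T(\pi^\star,E)-\inf_\pi\mathsf T(\pi,E),\end{aligned}\tag{4}$$

with $\inf\emptyset=\infty$. Appendix B shows that, in each setting studied below and for $E<\Phi_\infty(\pi)$, the error probability falls permanently below $e^{-E/\delta}$ after $(\mathsf T(\pi,E)+o(1))/\delta$ iterations.

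## III. Adaptation from Uniform Beliefs

### A. Time to approach the steady state

In [1], each policy is timed against its own target $(1-\omega)\Phi_\infty(\pi)$, where $0<\omega<1$. In our units, the estimate obtained there is $\log\big((1+\sqrt{1-\omega})/\omega\big)$. No model or policy can beat this value by more than $\log2$.

**Corollary 1 (Universal lower bound).** *For a uniform start and every $\pi$,*

$$\mathsf T\big(\pi,(1-\omega)\Phi_\infty(\pi)\big)\ge\log(1/\omega).$$

*Proof:* The function $G(u)=\sum_kg_k(\pi_ku)$ is concave and vanishes at zero, so $G(u)/u$ is nonincreasing. Its integral over $[te^{-s},t]$ is therefore at most $1-e^{-s}$ times its integral over $[0,t]$. Hence $\Phi_s(\pi)\le(1-e^{-s})\Phi_\infty(\pi)$. ∎

### B. Comparison of policies

To compare two policies we give them the same target, as in (4). Define

$$F(s)=s+1-e^{-s}.\tag{5}$$

**Theorem 2 (Delay from a uniform start).** *Consider a uniform start, with any number of agents and hypotheses. For every $\pi$, every finite $s>0$, and $0<S\le F(s)$,*

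$$\Phi_S(\pi^\star)\ge\frac S{F(s)}\,\Phi_s(\pi).\tag{6}$$

*In particular, if $T=\mathsf T(\pi,E)$ is finite, then*

$$\mathsf T(\pi^\star,E)\le T+1-e^{-T}\le\min\{2T,\;T+1\}.\tag{7}$$

*The factor in (6) is the best possible for every such pair $(s,S)$, and the constants $2$ and $1$ in (7) are the best possible. This holds already for two agents and two hypotheses.*

*Proof:* See Appendix C for the bounds and Section V-A for sharpness. ∎

Thus a policy tuned to a particular deadline can outperform a doubly-stochastic one, but the latter catches up within $1/\delta$ iterations. Taking $S=s$ shows that it also has at least half of the best exponent at every instant. The same policy provides these guarantees for every target and every true state.

*Remark (General signal model).* The bounds extend to inaccurate likelihoods in the following case. Suppose that each $g_k$, computed under the actual signal distribution, is finite and vanishes at a point $\tau_k>0$ that does not depend on $\theta$. Applying Lemma 1 to $g_k(\tau_ku)$ gives (6) and (7) with $\pi^\star$ replaced by $\pi_k^\dagger\propto\tau_k$. This is the optimal Perron eigenvector constructed in [1].

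## IV. Adaptation after a Change of State

After a change, the network must also discard the evidence it has gathered for the old state. An agent can supply much of this evidence while adding little to the steady-state exponent. As a result, the delay has no universal bound.

### A. Two hypotheses

Let $H=2$, so that $\theta_{\rm o}=\theta_2$. Choose $\sigma\ge0$ such that

$$|g_k'''(u)|\le\sigma|g_k''(u)|\qquad\text{for all }k\text{ and all }u\in[0,2].\tag{8}$$

Some finite $\sigma$ always exists. The value $\sigma=0$ corresponds to the parabolic LMGF used in [1]. Up to sign, $g_k''$ and $g_k'''$ are the second and third central moments of the log-likelihood ratio under an exponentially tilted law. Hence (8) holds whenever each log-likelihood ratio takes values in an interval of length $\sigma$. Define

$$R(\sigma)=\frac{(\sigma-1)e^\sigma+1}{e^\sigma-1-\sigma},\qquad R(0)=1.\tag{9}$$

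**Theorem 3 (Exact worst-case delay).** *Consider a change of state with $H=2$.*

*i) Under (8), for every $\pi$ and $s>0$,*

$$\Phi_{s+\log R(\sigma)}(\pi^\star)\ge\Phi_s(\pi).\tag{10}$$

*Consequently, $\mathsf D(E)\le\log R(\sigma)$ for every target $E$.*

*ii) For every $\sigma\ge0$, the supremum of $\mathsf D(E)$ over all targets and all two-agent models satisfying (8) equals $\log R(\sigma)$.*

*iii) For every $\sigma>0$ and $\omega\in(0,1)$, some two-agent model satisfying (8) has*

$$\mathsf D\big((1-\omega)\Phi^\star\big)\ge\log\sigma-\log(40/\omega^2).$$

*Proof:* See Appendix D for i) and Section V-B for ii) and iii). ∎

As $\sigma\to0$, we have $\log R(\sigma)\sim\sigma/3$. For binary problems, this gives a rigorous and sharp form of the low-SNR conclusion of [1] that remains valid after a change. As $\sigma\to\infty$, we have $\log R(\sigma)=\log\sigma+o(1)$. The examples for ii) use small targets, but iii) shows that the logarithmic growth persists for targets close to $\Phi^\star$.

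### B. Gaussian signals with several hypotheses

Let $L_k(\cdot|\theta)$ be Gaussian with mean $m_k(\theta)$ and unit variance. Every shift-in-mean Gaussian model can be rescaled to this form. Collect the means in a vector $m(\theta)$ and define

$$\kappa=\frac{\|m(\theta_{\rm o})-m(\theta_1)\|}{\min_{\theta\ne\theta_1}\|m(\theta)-m(\theta_1)\|}\ge1.$$

**Theorem 4 (Unbounded delay for Gaussian signals).** *Consider a change of state in this model. Let $\omega\in(0,1)$ and $c=\sqrt{1-\omega}$. Then*

$$\mathsf D\big((1-\omega)\Phi^\star\big)\le\log\frac{\kappa-c}{1-c}.\tag{11}$$

*Conversely, for every $\kappa\ge1$ there is a model with $N=H=3$, in which the change $\theta_3\to\theta_1$ has ratio $\kappa$, with the following properties.*

*i) Under every policy with $\Phi_\infty(\pi)=\Phi^\star$, all agents have $p_{k,i}\to1$ after this change whenever $\delta i\to s\in(0,\log(\omega\kappa/2)]$.*

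*ii) A single policy has $\mathsf T(\pi,(1-\omega)\Phi^\star)\le\log(8/\omega)$ for all six possible changes, where $\Phi^\star$ is computed for the new state.*

*Both properties are preserved when all means are multiplied by any positive constant.*

*Proof:* See Appendix E for (11) and Section V-C for the construction. ∎

In this model the parabolic approximation is exact, and the signals can be arbitrarily weak. Even so, every steady-state-optimal policy can remain wrong long after a nearly optimal policy has recovered. Retuning the step-size does not close the gap: meeting the target $e^{-(1-\omega)\Phi^\star/\delta}$ allows it to grow by a factor of at most $1/(1-\omega)$.

This is consistent with [1, Thm. 4], which assumes uniform initial beliefs. It shows that the assumption is essential.

## V. Extremal Examples

An agent observing Poisson counts with means $\rho_1$ under $\theta_1$ and $\rho_2$ under $\theta_2$ has

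$$g(u)=(1-u)\rho_1+u\rho_2-\rho_1^{1-u}\rho_2^u.$$

For $\sigma>0$, put

$$\gamma(u)=1-u+ue^{-\sigma}-e^{-\sigma u}.$$

The means $(\rho,\rho e^{-\sigma})$ give $g(u)=\rho\gamma(u)$, and the means $(\rho e^{-\sigma},\rho)$ give $g(u)=\rho\gamma(1-u)$. Both agents satisfy Assumption 2, and both satisfy (8) with equality.

### A. Sharpness of Theorem 2

Take $g_1(u)=\gamma(u)$ and $g_2(u)=\gamma(1-u)$. Since $g_1+g_2\le1+e^{-\sigma}$,

$$\Phi_S(\pi^\star)\le(1+e^{-\sigma})S\qquad\text{for all }S>0.\tag{12}$$

As $\sigma\to\infty$, we have $g_1(u)\to1-u$ and $g_2(u)\to u$ boundedly on $(0,1)$. Choosing $\pi=(\epsilon,1-\epsilon)$ and $t=1$ in (3) gives

$$\liminf_{\sigma\to\infty}\Phi_s(\pi)\ge s+(1-2\epsilon)(1-e^{-s}).$$

Letting $\epsilon\to0$ proves that (6) is sharp.

Now fix $0<E<F(s)$. For small $\epsilon$ and large $\sigma$, we have $\mathsf T(\pi,E)\le s$, while (12) gives $\mathsf T(\pi^\star,E)\ge E/(1+e^{-\sigma})$. Since $F(s)/s\to2$ as $s\to0$ and $F(s)-s\to1$ as $s\to\infty$, both constants in (7) are sharp.

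### B. Sharpness of Theorem 3

For a binary change, $h_k(u)=g_k(1+u)$. The sum in (3) is concave in $t$, so its supremum is positive exactly when its slope at zero is positive. Thus $\Phi_s(\pi)>0$ if and only if

$$s>s_0(\pi)\triangleq\log\left(1+\frac{-\sum_k\pi_kg_k'(1)}{\sum_k\pi_kg_k'(0)}\right).\tag{13}$$

This is the time at which the mean log-belief ratio changes sign; compare the mean analysis in [2], [4]. Since $\Phi_s(\pi)$ is nondecreasing in $s$ (Appendix D), $\mathsf T(\pi,E)$ decreases to $s_0(\pi)$ as $E\downarrow0$.

Part ii) follows from i) when $\sigma=0$. For $\sigma>0$, set

$$a=\gamma'(0)=\sigma-1+e^{-\sigma},\qquad b=-\gamma'(1)=1-(1+\sigma)e^{-\sigma},$$

so that $a/b=R(\sigma)$. Take $g_1(u)=\epsilon\gamma(u)$, $g_2(u)=\gamma(1-u)$, and $\pi=(1-\epsilon^2,\epsilon^2)$. As $\epsilon\to0$,

$$s_0(\pi^\star)-s_0(\pi)\to\log(1+a/b)-\log(1+b/a)=\log R(\sigma).$$

This proves ii).

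For iii), let agent 1 be Gaussian with mean shift $\sqrt2$, so that $g_1(u)=u(1-u)$. Let $g_2(u)=\frac\omega4\gamma(1-u)$. Since $g_2(u)\le\omega bu/4$ and $b\le1$, we have $\Phi^\star\le\frac12(1+\omega/2)$. Direct integration gives

$$\max_{t\ge0}J_1(s,t)=\tfrac12(1-2e^{-s})_+^2.$$

Moreover,

$$(1-2e^{-s})^2>(1-\omega)(1+\omega/2)\qquad\text{for }s\ge\log(8/\omega).\tag{14}$$

By continuity in $\pi$ and monotonicity in $s$, some positive $\pi$ near $(1,0)$ therefore reaches $(1-\omega)\Phi^\star$ by time $\log(8/\omega)$. On the other hand, $a\ge\sigma-1$ and $b\le1$ give

$$s_0(\pi^\star)\ge\log\frac{2+\omega\sigma/4}{1+\omega/4}\ge\log\frac{\omega\sigma}5.$$

Subtracting the two times proves iii).

### C. Construction for Theorem 4

Let $\eta^2=\omega/2$, and define $M\ge\sqrt3/2$ by $\kappa^2=M^2+1/(4+2\omega)$. Take

$$m(\theta_1)=(0,0,0),\qquad m(\theta_2)=(1,0,\eta),\qquad m(\theta_3)=(\tfrac12,M,\eta M).$$

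The change $\theta_3\to\theta_1$ has ratio $\kappa$, and $\Phi^\star=(1+\eta^2)/4$. We use formulas (18) and (19) from Appendix E.

For i), optimality forces equality in the Cauchy–Schwarz inequality in (19) at $s=\infty$ and $\theta=\theta_2$. Hence $\pi_1=\pi_3$. The slope of (18) at $t=0$ is then

$$\frac{\pi_1}2\Big[1+\frac\omega2-e^{-s}(1+\omega M)\Big].$$

Since $\kappa<M+1$, we have $(1+\omega M)/(1+\omega/2)>\omega\kappa/2$. The slope is thus negative for $s\le\log(\omega\kappa/2)$, and Theorem 1 gives i).

For ii), first evaluate (19) at $\pi^\circ=(\frac12,\frac12,0)$. Fix any new state. Let $v$ and $w$ be the vectors from its mean to the means of a wrong hypothesis and of the old state, respectively. Let tildes denote projection onto the first two coordinates.

The projected means $(0,0)$, $(1,0)$, $(\frac12,M)$ form an acute triangle, so $\langle\tilde v,\tilde w\rangle\le\|\tilde v\|^2$. Checking the three pairs, and using $|M-1|\le M$, gives $\|v\|^2\le(1+\eta^2)\|\tilde v\|^2$. For $s\ge\log(8/\omega)$, inequality (14) now yields

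$$\Phi_s(\pi^\circ,\theta)\ge\frac{(1-2e^{-s})^2}{1+\omega/2}\,\frac{\|v\|^2}4>(1-\omega)\Phi^\star.$$

Expression (19) is continuous in $\pi$ at $\pi^\circ$, uniformly for $e^{-s}\in[0,\omega/8]$. There are finitely many choices of the hypotheses, so all these strict inequalities hold for one positive $\pi$ near $\pi^\circ$.

Finally, scaling the means multiplies all exponents by the same constant and preserves the sign of the slope. Both properties are therefore unchanged.

## VI. Concluding Remarks

The time lost by optimizing the steady state depends on how learning begins. From uniform beliefs, it never exceeds $1/\delta$ iterations to leading order. After a binary change, its worst-case value is $\log R(\sigma)/\delta$, which becomes negligible on the scale $1/\delta$ as the LMGFs become parabolic. With a third hypothesis, parabolic LMGFs no longer limit the loss.

We have not determined the exact additive constant in Theorem 4. The worst-case delay after a change with both non-Gaussian signals and more than two hypotheses also remains open.

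## Appendix A: Useful Properties for the Proofs

Throughout this appendix, $g$ is smooth and concave on $[0,\infty)$, with $g(0)=g(1)=0$. We write $V=-g''\ge0$. For $u\in[0,1]$,

$$g(u)=\int_0^1K(u,y)V(y)\,dy,\qquad K(u,y)=\min\{u,y\}-uy.\tag{15}$$

**Lemma 1 (Comparison of windows).** *Let $W(s,t)=\int_0^sg(te^{-r})\,dr$. For $s>0$ and $0<\rho\le1$, set*

$$S=\rho F(s),\qquad t_0=\frac{\rho(1-e^{-s})}{1-e^{-S}}.$$

*Then $W(S,t_0)\ge\rho W(s,t)$ for all $t\ge0$.*

*Proof:* Put $q=e^{-s}$. By concavity, $1-e^{-S}\ge\rho(1-e^{-F(s)})>\rho(1-q)$, so $t_0<1$.

For $t>0$ we have $W(s,t)=\int_{qt}^tg(u)\,du/u$, and hence $t\,\partial_tW=g(t)-g(qt)$. This is nonpositive for $t\ge1$, because there $g(qt)\ge qg(t)\ge g(t)$. It therefore suffices to treat $0<t\le1$, with $t=0$ following by continuity.

Define

$$\nu(u)=\frac{\mathbf 1_{[t_0e^{-S},\,t_0]}(u)-\rho\,\mathbf 1_{[qt,\,t]}(u)}u,\qquad U(y)=\int_0^1K(u,y)\nu(u)\,du.$$

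By (15), $W(S,t_0)-\rho W(s,t)=\int_0^1UV$. We show that $U\ge0$.

The function $U$ is continuously differentiable, with $U(0)=U(1)=0$ and $U''=-\nu$ except at finitely many points. The choices of $S$ and $t_0$ give $\int\nu=\rho(1-q)$ and $\int u\nu=\rho(1-q)(1-t)$. Consequently,

$$U'(0)=\int(1-u)\nu=\rho(1-q)t\ge0,\qquad U'(1)=-\int u\nu\le0.$$

Outside $[t_0e^{-S},t_0]$ we have $\nu\le0$, so $U$ is convex on each of the two outer intervals. It lies above its tangents at $0$ and $1$, respectively, and is thus nonnegative there. On the middle interval $\nu\ge0$, so $U$ is concave with nonnegative endpoint values. Hence $U\ge0$ on $[0,1]$. ∎

For the next two lemmas, let $\varphi(\ell)=(e^{\sigma\ell}-1)/(e^\sigma-1)$, with $\varphi(\ell)=\ell$ when $\sigma=0$. Set

$$\beta=\int_0^1\varphi=\frac1\sigma-\frac1{e^\sigma-1},$$

with $\beta=1/2$ when $\sigma=0$. Then $0<\beta\le1/2$ and $R(\sigma)=(1-\beta)/\beta$.

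**Lemma 2 (Mass of a subinterval).** *Suppose that $V>0$ and $|V'|\le\sigma V$ on an interval $B$ of length one. If $I\subset B$ is an interval of length $\ell\in(0,1)$, then*

$$\varphi(\ell)\le\frac{\int_IV}{\int_BV}\le1-\varphi(1-\ell).$$

*Proof:* Translate so that $B=[0,1]$. Write $I=[\alpha-\alpha\ell,\ \alpha+(1-\alpha)\ell]$ with $\alpha\in[0,1]$, and let

$$f(y)=\alpha V(\alpha-\alpha y)+(1-\alpha)V(\alpha+(1-\alpha)y).$$

Then $\int_IV=\int_0^\ell f$, $\int_BV=\int_0^1f$, and $|f'|\le\sigma f$. Therefore $f(y)\ge f(\ell)e^{\sigma(y-\ell)}$ for $y\le\ell$, and the reverse inequality holds for $y\ge\ell$. The fraction of the mass of $f$ in $[0,\ell]$ is thus at least the corresponding fraction for $e^{\sigma y}$, which is $\varphi(\ell)$. Applying this to $f(1-y)$ and $1-\ell$ gives the upper bound. ∎

**Lemma 3 (Two-sided comparison).** *Suppose that $g\equiv0$, or that $V>0$ and $g$ satisfies (8). Let $\Delta(v)=g(v)-g(1+v)$. Then $\Delta(0)=0$, $\Delta$ is nondecreasing, and for $t\in[0,1]$,*

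$$\Delta\big(\beta\,t(1-t)\big)\le g(t)\le\Delta\big((1-\beta)\,t(1-t)\big).\tag{16}$$

*Proof:* The first two claims follow from $g(0)=g(1)=0$ and $\Delta'(v)=\int_v^{1+v}V$. For (16), we may assume $V>0$ and $0<t<1$.

The function $K(t,\cdot)/(t(1-t))$ is a triangle of height one. Its superlevel set at height $z\in(0,1)$ is

$$I_z=[tz,\ 1-(1-t)z],$$

an interval of length $1-z$. Hence (15) becomes

$$g(t)=t(1-t)\int_0^1\Big(\int_{I_z}V\Big)dz.$$

Define

$$v_-(z)=t(1-t)\int_0^z\varphi(1-y)\,dy,\qquad v_+(z)=t(1-t)\int_0^z\big(1-\varphi(y)\big)\,dy.$$

Both integrands lie in $[0,1]$, so $0\le v_\pm(z)\le tz$. It follows that

$$I_z\subset[v_\pm(z),\,1+v_\pm(z)]\subset[0,2].$$

Applying Lemma 2 to these two unit intervals gives

$$v_-'(z)\,\Delta'(v_-(z))\le t(1-t)\int_{I_z}V\le v_+'(z)\,\Delta'(v_+(z)).$$

Integrate over $z\in(0,1)$. Since $v_-(1)=\beta t(1-t)$ and $v_+(1)=(1-\beta)t(1-t)$, we obtain (16). ∎

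## Appendix B: Proof of Theorem 1

Fix $k$ and $\theta$, and put $b_{\ell,m}=(1-\delta)^m[A^{m+1}]_{\ell k}$. Iterating (1) and using independence gives, for every real $t$,

$$-\delta\log\mathbb E\,e^{-t\boldsymbol\lambda_{k,i}(\theta)/\delta}=\delta\sum_\ell\Big[\sum_{0\le m<i}g_\ell(tb_{\ell,m})+\sum_{m\ge i}h_\ell(tb_{\ell,m})\Big].$$

The infinite sum is justified by uniform integrability, since its partial sums at $2t$ are bounded.

Write the right side as an integral over $r>0$, with $m=\lfloor r/\delta\rfloor$. For each $r$, we have $b_{\ell,m}\to\pi_\ell e^{-r}$ and $b_{\ell,m}\le e^{1-r}$. The functions $g_\ell$ and $h_\ell$ are locally Lipschitz and vanish at zero. By dominated convergence, the limit is

$$\mathcal J(t)=\sum_\ell J_\ell(s,\pi_\ell t).$$

This function is finite and smooth. It is strictly concave by Assumption 3.

Next, $\mathcal J(t)\to-\infty$ as $t\to\infty$. Indeed, by the common support, each log-likelihood ratio is nonpositive with positive probability under every hypothesis. Thus $g_\ell(u)$ and $h_\ell(u)$ are at most $C\min\{u,1\}$ for $u\ge0$, and the positive contributions to $\mathcal J(t)$ are $O(\log t)$. Some agent has $g_\ell(u)\le g_\ell'(1)(u-1)$ with $g_\ell'(1)<0$, which contributes a negative term linear in $t$.

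Let $t^*$ maximize $\mathcal J$ on $[0,\infty)$. The Chernoff bound gives

$$\limsup\ \delta\log\mathbb P[\boldsymbol\lambda_{k,i}(\theta)\le0]\le-\mathcal J(t^*).$$

For the reverse bound we use the Gärtner–Ellis theorem [8, Thm. 2.3.6]. It states that if the scaled LMGFs converge to a finite differentiable function on $\mathbb R$, then a large deviation principle holds with its Legendre transform as rate function. Here the rate at $y=\mathcal J'(t)$ is $\mathcal J(t)-t\mathcal J'(t)$. For $t>t^*$, this $y$ lies in the open set $(-\infty,0)$. Letting $t\downarrow t^*$ and using $t^*\mathcal J'(t^*)=0$ gives the matching lower bound. Taking the finite union over $\theta$ proves the first claim.

If $\mathcal J'(0)<0$, then $\mathcal J(t)>0$ for some $t<0$. The Chernoff bound at this $t$ gives $\mathbb P[\boldsymbol\lambda_{k,i}(\theta)\ge0]\to0$, which proves the second claim. ∎

*Interpretation of $\mathsf T$:* In each of our three settings, $s\mapsto\Phi_s(\pi,\theta)$ is either nonincreasing, or nondecreasing and strictly increasing where positive.

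- For a uniform start, let $t$ attain a positive value in (3). Then $G(u)=\sum_kg_k(\pi_ku)$ is positive somewhere in $[te^{-s},t]$. By concavity it is positive on $(0,te^{-s}]$, so increasing $s$ adds a positive amount.
- For a binary change, the claim follows from (17).
- For a Gaussian change, it follows from (19).

Hence, for $0<E<\Phi_\infty(\pi)$, we have $\Phi_s(\pi)<E$ before $\mathsf T(\pi,E)$ and $\Phi_s(\pi)>E$ after it. By Theorem 1, the bound $p_{k,i}\le e^{-E/\delta}$ eventually fails at each earlier scaled time. For fixed $s>\mathsf T(\pi,E)$ and small $\delta$, it holds for all $i\ge s/\delta$. Otherwise, a subsequence of violations with $\delta i\to s'\in[s,\infty]$ would contradict Theorem 1.

## Appendix C: Proof of the Bounds in Theorem 2

Put $\rho=S/F(s)$. The point $t_0$ in Lemma 1 does not depend on $g$, so it serves all agents at once. Choosing the argument $Nt_0$ in (3) gives, for every $\theta$, $\pi$, and $t\ge0$,

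$$\Phi_S(\pi^\star,\theta)\ge\sum_kJ_k(S,t_0)\ge\rho\sum_kJ_k(s,\pi_kt).$$

Taking the supremum over $t$ and then the minimum over $\theta$ proves (6). The case $\rho=1$ gives (7), because $F$ is a continuous increasing bijection of $[0,\infty)$. ∎

## Appendix D: Proof of Theorem 3 i)

Changing measure from $\theta_2$ to $\theta_1$ shows that $h_k(u)=g_k(1+u)$. With $q=e^{-s}$ and $t>0$,

$$J_k(s,t)=\int_{qt}^t\frac{g_k(u)}u\,du+\int_0^{qt}\frac{g_k(1+u)}u\,du.$$

Let $\Delta_k$ be as in Lemma 3. Differentiation gives

$$\partial_sJ_k=\Delta_k(qt)\ge0,\qquad t\,\partial_tJ_k=g_k(t)-\Delta_k(qt).\tag{17}$$

The first inequality is strict when $g_k\not\equiv0$. From (16), and from $g_k(t)\le0$ for $t\ge1$, we conclude that

$$\partial_tJ_k\le0\ \text{ if }\ q\ge(1-\beta)(1-t),\qquad \partial_tJ_k\ge0\ \text{ if }\ q\le\beta(1-t).$$

Set $S=s+\log R(\sigma)\ge s$. Since $R(\sigma)=(1-\beta)/\beta$,

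$$t_0\triangleq\Big(1-\frac{e^{-s}}{1-\beta}\Big)_+=\Big(1-\frac{e^{-S}}\beta\Big)_+.$$

For every agent, $J_k(s,\cdot)$ is therefore nonincreasing on $[t_0,\infty)$, and $J_k(S,\cdot)$ is nondecreasing on $[0,t_0]$. It follows that, for every $t\ge0$,

$$J_k(s,t)\le J_k(s,\min\{t,t_0\})\le J_k(S,\min\{t,t_0\})\le J_k(S,t_0).$$

Apply this at the argument $\pi_kt$ and sum over $k$. We obtain

$$\Phi_s(\pi)\le\sum_kJ_k(S,t_0)\le\Phi_S(\pi^\star),$$

which is (10). The bound on the delay follows from (4). ∎

## Appendix E: Proof of the Bound in Theorem 4

Let $v=m(\theta)-m(\theta_1)$ and $w=m(\theta_{\rm o})-m(\theta_1)$. The variable $\boldsymbol x_{k,i}(\theta)$ is Gaussian with variance $v_k^2$. Its mean is $v_k^2/2$ under $\theta_1$ and $v_k^2/2-v_kw_k$ under $\theta_{\rm o}$. Hence

$$\sum_kJ_k(s,\pi_kt)=\frac t2\sum_k\pi_kv_k(v_k-2e^{-s}w_k)-\frac{t^2}4\sum_k\pi_k^2v_k^2,\tag{18}$$

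and maximizing over $t\ge0$ gives

$$\Phi_s(\pi,\theta)=\frac{\big(\sum_k\pi_kv_k(v_k-2e^{-s}w_k)\big)_+^2}{4\sum_k\pi_k^2v_k^2}.\tag{19}$$

Let $d=\min_{\theta\ne\theta_1}\|v\|$. Then $\Phi^\star=d^2/4$, $\|w\|=\kappa d$, and the target is $E=c^2d^2/4$.

For the uniform vector, the Cauchy–Schwarz inequality gives $2\sqrt{\Phi_s(\pi^\star)}\ge d(1-2\kappa e^{-s})$. For an arbitrary $\pi$, the same inequality with $\theta=\theta_{\rm o}$ gives $2\sqrt{\Phi_s(\pi)}\le\kappa d(1-2e^{-s})_+$. Therefore

$$\mathsf T(\pi^\star,E)\le\log\frac{2\kappa}{1-c},\qquad \mathsf T(\pi,E)\ge\log\frac{2\kappa}{\kappa-c}.$$

Subtracting proves (11). ∎

## References

[1] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," arXiv:2203.07065, 2022.

[2] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Transactions on Information Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

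[3] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Transactions on Information Theory*, vol. 62, no. 8, pp. 4710–4732, 2016.

[4] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*. Now Publishers, 2025.

[5] P. Hu, M. Kayaalp, and A. H. Sayed, "Optimal combination policies for error exponent maximization in social learning," in *Proc. IEEE ICASSP*, 2025.

[6] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[7] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[9] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics*, vol. 13, pp. 1251–1279, 1963.

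[10] F. Bach, "Self-concordant analysis for logistic regression," *Electronic Journal of Statistics*, vol. 4, pp. 384–414, 2010.
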